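# Learning Low-Density Separators of Subgaussian Distributions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many clustering methods cut the data along a hyperplane of low density, but little is known about when such a hyperplane can be found in high dimensions. We show that, for any fixed accuracy, it can be found in time polynomial in the dimension for every subgaussian distribution whose one-dimensional projections have Hölder densities. No mixture model, independence or separation is assumed. The algorithm minimizes any bounded continuous projection index, and its analysis rests on a central limit theorem for pseudo-expectations. If subgaussian tails are replaced by bounded variance, the problem becomes NP-hard. We also determine the minimax rate, including its logarithmic factor.

## 1 Introduction

A common principle in clustering and semi-supervised learning is that the boundary between two groups should pass where the data are sparse (Chapelle and Zien, 2005). Ben-David et al. (2009) turned this principle into a learning problem: from an unlabeled sample, find the hyperplane through the origin over which the density has the smallest integral. They gave a consistent estimator and showed that continuity of the density does not yield a uniform rate. Their estimator searches over all directions. They conjectured that this search is NP-hard and asked for efficient approximation algorithms.

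To see the difficulty, suppose that we record $d$ standardized features, and that one unknown linear combination of them has a valley of constant width. A typical observation has norm about $\sqrt d$, so the valley is very narrow relative to the data. It need not affect the covariance, and it may be almost invisible from a random direction. A grid fine enough to find it has exponentially many points.

We show that light tails alone make this search tractable. Our results are as follows.

- We give a polynomial-time approximation scheme for the lowest-density hyperplane of any subgaussian distribution with smooth projections. More generally, it minimizes $\mathbb E\psi(\langle w,X\rangle)$ over unit vectors $w$, for any bounded continuous $\psi$.
- We show that some tail condition is needed. Under bounded variance, a certain constant accuracy is already NP-hard.
- We find the minimax rate without computational constraints. It is the same with and without the tail condition, and the sample complexity is linear in $d$.

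**Related Work.** Pavlidis et al. (2016) and Hofmeyr (2021) search for minimum density hyperplanes by local optimization, without guarantees of global optimality. Karnin et al. (2012) study the hyperplane of largest margin for $n$ points in the unit ball. They rule out a polynomial-time approximation scheme and give an algorithm with running time $n^{O(1/\theta^2)}$ for margin $\theta$. In the example above, $\theta$ is of order $d^{-1/2}$, so this is exponential. They also achieve margin $\alpha\theta$ on all but an $O(\alpha)$ fraction of the points in polynomial time. That guarantee does not make the density small.

Other efficient methods use more structure. Non-Gaussian component analysis assumes an independent Gaussian complement (Goyal and Shetty, 2019). Moment methods for clustering assume separated components (Hopkins and Li, 2018).

The closest result for general subgaussian data is due to Diakonikolas et al. (2025). They show that sums of squares certify the subgaussian bound on the $k$th moment up to a factor $C^k$. We use a version of their bound. Approximating a density requires cancellation between many moments, however, so we need arbitrarily small additive error. We also need to produce a direction.

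Our algorithm belongs to a line of work that makes a relaxed solution weakly correlated before rounding it (Barak et al., 2011, 2014). Entropy bounds of order $\log d$ play a related role in algorithms for quantum separability (Brandão et al., 2011). Our rounding theorem resembles the fact that most projections of a weakly correlated vector are nearly normal (Diaconis and Freedman, 1984). There the direction of projection is uniform. Here it may have any subgaussian distribution.

## 2 Problem Setup

We observe independent copies $X_1,\dots,X_n$ of a random vector $X\sim P$ in $\mathbb R^d$, where $d\ge2$. For a unit vector $w$, let $p_w$ be the density of $\langle w,X\rangle$. Then $p_w(0)$ is the density on the hyperplane $w^\perp$. The loss of $w$ is its excess density,
$$
\mathcal E_P(w)=p_w(0)-\inf_{|v|=1}p_v(0).
$$

We call $X$ *subgaussian* if
$$
\mathbb E\exp(\langle w,X\rangle^2)\le 2\qquad\text{for every unit vector }w.
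$$
Other constants reduce to this one by scaling. We do not require $X$ to be centered.

Let $\Theta_{\beta,L}$ consist of the distributions for which every $p_w$ has $\beta$-Hölder norm at most $L$. This means that the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Let $\Theta^{\rm sg}_{\beta,L}$ be the subgaussian members of this class. Up to scaling, examples include any subgaussian vector plus independent Gaussian noise, and any mixture of Gaussians with bounded means and covariance eigenvalues in a fixed positive interval.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\phi$ for the standard normal density. The vector $G$ is standard Gaussian and independent of everything else. As is customary, we suppress the numerical error in eigendecompositions and in solving bounded convex programs.

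## 3 Statistical and Computational Bounds

### 3.1 Learning without computational constraints

For $n\ge d$, put
$$
\nu=\frac{d\log(en/d)}{n}.
$$
Let $J=\lceil\beta/2\rceil$. Choose $a_1,\dots,a_J$ with $\sum_ja_j=1$ and $\sum_ja_jj^{2i}=0$ for $1\le i<J$. Write $P_n$ for the empirical distribution.

**Theorem 1 (Upper bound).** *Let $h=\nu^{1/(2\beta+1)}$, and let the unit vector $\hat w$ minimize*
$$
\sum_{j=1}^J a_j\frac{P_n(|\langle w,X\rangle|\le jh)}{2jh}.
$$
*Then $\sup_{P\in\Theta_{\beta,L}}\mathbb E\,\mathcal E_P(\hat w)\le C_{\beta,L}\,\nu^{\beta/(2\beta+1)}$.*

**Theorem 2 (Lower bound).** *If $L\ge L_0(\beta)$, then*
$$
\inf_{\hat w}\sup_{P\in\Theta^{\rm sg}_{\beta,L}}\mathbb E\,\mathcal E_P(\hat w)\ge c_\beta\,\nu^{\beta/(2\beta+1)}.
$$

Thus a small loss $\epsilon$ requires a sample size of order $d\,\epsilon^{-2-1/\beta}\log(1/\epsilon)$. For $\beta\le2$, the estimator is the soft-margin rule of Ben-David et al. (2009), which is therefore minimax optimal with this slab width. Both theorems follow from standard techniques. The harder question is computational.

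### 3.2 Learning in polynomial time

The following is our main result.

**Theorem 3 (Upper bound).** *Let $\psi:\mathbb R\to\mathbb R$ be bounded and continuous, and let $\epsilon>0$. There is a randomized algorithm that uses $d^{C(\psi,\epsilon)}$ samples and time and has the following property. For every subgaussian $X$, it returns a unit vector $\hat w$ such that, with probability at least $0.9$,*
$$
\mathbb E_X\psi(\langle \hat w,X\rangle)\le\min_{|w|=1}\mathbb E_X\psi(\langle w,X\rangle)+\epsilon .
$$
*In particular, for every $P\in\Theta^{\rm sg}_{\beta,L}$, loss $\mathcal E_P(\hat w)\le\epsilon$ is achieved with probability at least $0.9$ using $d^{C(\beta,L,\epsilon)}$ samples and time.*

**Theorem 4 (Lower bound).** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $L\ge L_0(\beta)$. Suppose a polynomial-time algorithm achieves loss $\epsilon_0$ with probability $2/3$ for every $P\in\Theta_{\beta,L}$ with $\|\mathbb EXX^T\|\le1$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

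The tail condition therefore changes the computational complexity while leaving the minimax rate unchanged.

The first assertion of Theorem 3 requires no smoothness, and other choices of $\psi$ give other guarantees. Translating $\psi$ along a grid handles hyperplanes with offsets in a bounded interval. If $y\in\{-1,1\}$ is an arbitrary label, then $yX$ is also subgaussian. Taking $\psi$ to be a steep ramp then gives, for $P\in\Theta^{\rm sg}_{\beta,L}$, a homogeneous halfspace whose classification error is within $\epsilon$ of the best. Diakonikolas et al. (2021) obtained such a proper agnostic learner for Gaussian $X$, with a much better dependence on $\epsilon$.

The exponent in Theorem 3 grows very quickly as $\epsilon$ decreases. The algorithm is not intended to be practical, and it uses more samples than the estimator in Theorem 1.

## 4 Proofs of the Lower Bounds

The statistical bound applies Fano's inequality to rotations of a distribution that is non-Gaussian in one direction, as in Azizyan et al. (2013). The computational bound uses coordinate vectors to force a nearly Boolean solution, as in Karnin et al. (2012). It also needs the following result.

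**Lemma 1** (Alimonti and Kann, 2000). *For some $c>0$, it is NP-hard to approximate the maximum cut of a 3-regular graph within a factor $1-c$.*

*Proof of Theorem 2.* Fix a smooth function $\kappa$ supported in $[-1,1]$, with $\int\kappa=0$ and $\kappa(0)=-1$. Let $h=c_1\nu^{1/(2\beta+1)}$, and let $a,c_1>0$ be small constants. Under $P_v$, let $\langle v,X\rangle$ have density
$$
\phi(t)+ah^\beta\kappa(t/h),
$$
and let the component orthogonal to $v$ be an independent standard Gaussian. The density ratio of $P_v$ to $N(0,\mathrm{Id})$ is at most $\sqrt2$ for small $a$, so $X/2$ is subgaussian. Bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(P_v,N(0,\mathrm{Id}))\le Ca^2h^{2\beta+1}.
$$

Suppose $w$ makes angle $\theta\le\pi/2$ with $v$. Then $p_w-\phi$ is obtained by scaling the signed measure $ah^\beta\kappa(t/h)\,dt$ by $\cos\theta$ and convolving with $N(0,\sin^2\theta)$. Its Hölder norm is bounded: differentiate the first factor if $\cos\theta\ge1/2$, and the second otherwise. Hence the law of $X/2$ belongs to $\Theta^{\rm sg}_{\beta,L_0}$. Scaling changes the loss only by a constant factor, so we continue with $X$.

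The same representation gives
$$
|p_w(0)-\phi(0)|\le Cah^{\beta+1}/\sin\theta,
\qquad p_v(0)=\phi(0)-ah^\beta .
$$
Thus $\mathcal E_{P_v}(w)\ge ah^\beta/2$ whenever $\theta\ge C_1h$.

A volume argument gives $M\ge(c/h)^{d-1}$ lines at pairwise angles at least $2C_1h$. For small $c_1$ we have $M\ge16$ and $\log M\ge c_\beta d\log(en/d)$. For small $a$, the KL divergence for $n$ observations is at most $\frac14\log M$. By Fano's inequality, the line nearest to $\hat w$ is incorrect with probability at least $1/2$ under some $P_v$. The risk under that distribution is at least $ah^\beta/4$. $\square$

*Proof of Theorem 4.* Take a 3-regular graph on $d$ vertices and a constant $\alpha\le1/2$. With probability $1-\alpha$, let $A=\sqrt d\,e_i$ for a uniform vertex $i$. Otherwise let $A=\sqrt d(e_i-e_j)$ for a uniform oriented edge $(i,j)$. Put $X=A+G$. This vector can be sampled efficiently, and $\|\mathbb EXX^T\|\le5$. Every projection is a convolution with $\phi$, so $X/3$ belongs to the class in the theorem. Again we may work with $X$.

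For a unit vector $w$, write $x=\sqrt d\,w$, let $s_i\in\{-1,1\}$ be the sign of $x_i$, and put $\Delta^2=d^{-1}\sum_i(x_i-s_i)^2$. Then
$$
p_w(0)=(1-\alpha)\mathbb E_i\phi(x_i)+\alpha\mathbb E_{ij}\phi(x_i-x_j).
$$
There is a constant $c>0$ such that
$$
\phi(t)-\phi(1)\left(1-\frac{t^2-1}{2}\right)\ge c(|t|-1)^2 .
$$
Indeed, the left side is positive for $|t|\ne1$ by strict convexity in $t^2$. Its ratio to $(|t|-1)^2$ has positive limits as $|t|\to1$ and as $|t|\to\infty$.

Since $\mathbb E_ix_i^2=1$, the graph is regular, and $\phi$ is 1-Lipschitz,
$$
p_w(0)\ge p_{s/\sqrt d}(0)+\frac c2\Delta^2-2\alpha\Delta
\ge p_{s/\sqrt d}(0)-\frac{2\alpha^2}{c}.
$$
If $\mathrm{cut}(s)$ denotes the fraction of edges cut by $s$, then
$$
p_{s/\sqrt d}(0)=(1-\alpha)\phi(1)+\alpha\phi(0)-\alpha(\phi(0)-\phi(2))\,\mathrm{cut}(s).
$$
Loss at most $\alpha^2$ therefore gives a cut within $C\alpha$ of the maximum. The maximum is at least $1/2$, so for a small constant $\alpha$ this solves the problem in Lemma 1. $\square$

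## 5 Proofs of the Upper Bounds

*Proof of Theorem 1.* By Taylor's theorem and the choice of the $a_j$, the expectation of the objective is within $Ch^\beta$ of $p_w(0)$. The slabs have probability at most $Ch$ and form a class of VC dimension $O(d)$. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) bounds the expected supremum of $|P_n-P|$ over this class by $C(\sqrt{h\nu}+\nu)$. The risk is therefore at most $C(h^\beta+\sqrt{\nu/h}+\nu/h)$, as required. $\square$

For Theorem 3, we approximate $\psi$ by a polynomial of degree $k\ge2$ and relax the optimization over $w$. A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials in $w$ of degree at most $8k$ such that
$$
\tilde E1=1,\qquad \tilde Ef^2\ge0,\qquad \tilde E[f\cdot(|w|^2-1)]=0
$$
whenever the degrees permit. It satisfies the Cauchy–Schwarz inequality, and its value on every monomial lies in $[-1,1]$. We identify it with the vector of these values. The constraints then form a semidefinite program of size $d^{O(k)}$. We define $\widetilde{\rm Var}$ and $\widetilde{\rm Cov}$ from $\tilde E$ in the usual way.

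Put $\omega=(1,w)/\sqrt2$. For $0<\eta\le1$, we call $\tilde E$ *$\eta$-stable* if
$$
\widetilde{\rm Var}(\omega^TA\omega)\le\eta
\qquad\text{for every symmetric }A\text{ with }\|A\|\le1 .
$$
Stability is not a convex constraint. Proposition 1 shows that it can nevertheless be imposed in polynomial time. Proposition 2 shows that, on subgaussian data, a stable pseudo-expectation behaves like the Gaussian with the same first two moments.

**Proposition 1.** *Suppose we are given a polynomial $F$ of degree at most $k$ and a number $\tau\ge\min_{|w|=1}F(w)$. In time $d^{C(k,\eta)}$, one can find with probability at least $0.99$ an $\eta$-stable $\tilde E$ with $\tilde EF\le\tau$.*

**Proposition 2.** *Let $\tilde E$ be $\eta$-stable, with mean $m=\tilde Ew$ and covariance $\Sigma=\tilde Eww^T-mm^T$. Let $g\sim N(m,\Sigma)$. For every subgaussian $X$ and every polynomial $\psi_0$ of degree at most $k$ with coefficients in $[-1,1]$,*
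$$
\mathbb E_X\left|\tilde E\psi_0(\langle w,X\rangle)-\mathbb E_g\psi_0(\langle g,X\rangle)\right|
\le C_k\,\eta^{1/(144k)}.
$$

The constant in Proposition 2 does not depend on $d$. The proposition is proved in the appendix. For Proposition 1 we need two known results.

**Lemma 2** (Naor et al., 2014). *There is an absolute constant $c_0\in(0,1]$ and a polynomial-time algorithm that, given a real bilinear form on square matrices, finds a pair of orthogonal matrices attaining at least $c_0$ times its maximum over such pairs.*

**Lemma 3** (Zinkevich, 2003). *On a compact convex set of diameter $D$, projected online gradient descent has regret $O(DB\sqrt T)$ against any $T$ linear losses with coefficient norms at most $B$. The losses may be chosen adaptively.*

The outer loop below uses matrix exponentiated gradient updates (Tsuda et al., 2005), with the mistake bound familiar from online learning of quantum states (Aaronson et al., 2018). No feedback about the optimum is available, so we guess it. The inner loop ensures that each guess is correct with constant probability.

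*Proof of Proposition 1.* Let $w_*$ minimize $F$ on the sphere, and put $\omega_*=(1,w_*)/\sqrt2$. The convex set $\mathcal K=\{\tilde E:\tilde EF\le\tau\}$ contains evaluation at $w_*$. Define $\gamma>0$ by $4\gamma^2=c_0\eta$.

*Testing stability.* Given $\tilde E$, apply Lemma 2 to
$$
(U,V)\mapsto\widetilde{\rm Cov}(\omega^TU\omega,\omega^TV\omega).
$$
The convex hull of the orthogonal matrices is the operator norm ball. By Cauchy–Schwarz, the symmetric part $A$ of one of the two output matrices has variance at least $c_0$ times the largest variance in the definition of stability. Thus we either certify that $\tilde E$ is $\eta$-stable, or obtain a symmetric $A$ with $\|A\|\le1$ and $\widetilde{\rm Var}(\omega^TA\omega)>4\gamma^2$.

*One round.* We maintain a symmetric matrix $H$, initially zero, and set $\rho=e^H/\operatorname{tr}e^H$. Within a round, $\rho$ is fixed and we run online gradient descent on $\mathcal K$. At step $t$ we test the current iterate $\tilde E_t$, and halt if it is certified. Otherwise we obtain $A_t$ and use the linear loss $\tilde E\mapsto\tilde EQ_t$, where
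$$
Q_t(w)=\left(\omega^TA_t\omega-\operatorname{tr}(A_t\rho)\right)^2.
$$
Note that $\tilde E_tQ_t>4\gamma^2$. The diameter of $\mathcal K$ and the coefficient norms of the $Q_t$ are $d^{O(k)}$. If we have not halted after $T=d^{O(k)}\gamma^{-4}$ steps, Lemma 3 gives
$$
\frac1T\sum_{t=1}^TQ_t(w_*)\ge3\gamma^2 .
$$
Since $Q_t(w_*)\le4$, at least a fraction $\gamma^2/2$ of the steps have $Q_t(w_*)\ge\gamma^2$.

Choose $t$ and a sign uniformly at random. Set $A=\pm A_t$, and replace $H$ by $H+\gamma A/2$. With conditional probability at least $\gamma^2/4$,
$$
\omega_*^TA\omega_*-\operatorname{tr}(A\rho)\ge\gamma. \tag{1}
$$

*The number of rounds.* The potential $\log\operatorname{tr}e^H-\omega_*^TH\omega_*$ is nonnegative and starts at $\log(d+1)$. By the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, an update increases it by at most
$$
\frac\gamma2\left(\operatorname{tr}(A\rho)-\omega_*^TA\omega_*\right)+\frac{\gamma^2}{4}.
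$$
Under (1), it therefore decreases by at least $\gamma^2/4$. So (1) cannot hold in all of the first $R=\lfloor4\gamma^{-2}\log(d+1)\rfloor+1$ rounds.

Each round either halts or satisfies (1) with conditional probability at least $\gamma^2/4$. The procedure thus halts within $R$ rounds with probability at least $(\gamma^2/4)^R\ge d^{-C(\eta)}$. Running it independently $5d^{C(\eta)}$ times proves the claim. $\square$

*Proof of Theorem 3.* It suffices to obtain error $16\epsilon$. By Bernstein's weighted approximation theorem (see Lubinsky, 2007), there is a polynomial $\psi_0$ with
$$
|\psi(t)-\psi_0(t)|\le\epsilon e^{t^2}\qquad\text{for all }t.
$$
Let $k\ge2$ bound its degree, and put $F(w)=\mathbb E\psi_0(\langle w,X\rangle)$. On the sphere, $F$ is within $2\epsilon$ of the objective.

Let $\hat F$ be the empirical version of $F$. By Chebyshev's inequality, $d^{C(\psi,\epsilon)}$ samples make the coefficients of $\hat F-F$ have $\ell_1$ norm at most $\epsilon$ with probability $0.99$. On this event, $|\tilde E(\hat F-F)|\le\epsilon$ for every pseudo-expectation, including evaluation at any unit vector.

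For each multiple $\tau$ of $\epsilon$ with $|\tau|\le\|\psi\|_\infty+5\epsilon$, run the algorithm of Proposition 1 on $\hat F$, skipping infeasible programs. For each pseudo-expectation returned, draw seven independent vectors $g\sim N(m,\Sigma)$ and normalize them. Output the candidate with the smallest value of $\hat F$.

One value of $\tau$ lies between $\min\hat F+\epsilon$ and $\min\hat F+2\epsilon$, where minima are over the sphere. With probability $0.99$, it yields an $\eta$-stable $\tilde E$ with $\tilde EF\le\min F+4\epsilon$.

Every $\langle a,w\rangle$ with $|a|=1$ equals $\omega^TA\omega$ for some symmetric $A$ of norm one. Stability therefore gives $\|\Sigma\|\le\eta$, and so
$$
\mathbb E|g|^2=1,\qquad
\operatorname{Var}(|g|^2)=2\operatorname{tr}\Sigma^2+4m^T\Sigma m\le6\eta .
$$
Each homogeneous part of $F$ is bounded on the sphere by a constant depending only on $\psi_0$. Hence $\mathbb E|F(g/|g|)-F(g)|\le C(\psi_0)\sqrt\eta$. Together with Proposition 2, this gives
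$$
\mathbb EF(g/|g|)\le\tilde EF+C(\psi_0)\,\eta^{1/(144k)}\le\min F+5\epsilon
$$
for a sufficiently small $\eta=\eta(\psi,\epsilon)$.

By Markov's inequality, with probability at least $1-2^{-7}$ some candidate has $F\le\min F+10\epsilon$. Selection by $\hat F$ costs $2\epsilon$, and returning from $\psi_0$ to $\psi$ costs $4\epsilon$. This proves the first assertion.

For the second, take $\psi(t)=h^{-1}(1-|t|/h)_+$. Then $|\mathbb E\psi(\langle w,X\rangle)-p_w(0)|\le Lh^{\min(\beta,1)}$ for every $w$, and it suffices to choose a small constant $h$. $\square$

## 6 Conclusion

A hyperplane of nearly lowest density can be learned from a sample of size linear in the dimension. For subgaussian data it can also be learned in polynomial time, while under bounded variance the problem is NP-hard.

Two gaps remain. We have not determined how the exponent of the running time must depend on $\epsilon$. The statistical query bounds of Diakonikolas et al. (2017) suggest that it cannot stay bounded. We also do not know whether subexponential tails are enough.

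## References

Aaronson, S., Chen, X., Hazan, E., Kale, S. and Nayak, A. (2018). Online learning of quantum states. *NeurIPS*.

Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. Preprint.

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*.

Azizyan, M., Singh, A. and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. *NIPS*.

Barak, B., Kelner, J. and Steurer, D. (2014). Rounding sum-of-squares relaxations. *STOC*.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Ben-David, S., Lu, T., Pál, D. and Sotáková, M. (2009). Learning low-density separators. *AISTATS*.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.

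Brandão, F., Christandl, M. and Yard, J. (2011). A quasipolynomial-time algorithm for the quantum separability problem. *STOC*.

Chapelle, O. and Zien, A. (2005). Semi-supervised classification by low density separation. *AISTATS*.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics*.

Diakonikolas, I., Hopkins, S., Pensia, A. and Tiegel, S. (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*.

Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Goyal, N. and Shetty, A. (2019). Non-Gaussian component analysis using entropy methods. *STOC*.

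Hofmeyr, D. (2021). Clustering large data sets with incremental estimation of low-density separating hyperplanes. arXiv:2108.03442.

Hopkins, S. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*.

Karnin, Z., Liberty, E., Lovett, S., Schwartz, R. and Weinstein, O. (2012). Unsupervised SVMs: on the complexity of the furthest hyperplane problem. *COLT*.

Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *STOC*.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*.

Lubinsky, D. (2007). A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*.

Naor, A., Regev, O. and Vidick, T. (2014). Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*.

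Pavlidis, N., Hofmeyr, D. and Tasoulis, S. (2016). Minimum density hyperplanes. *JMLR*.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tsuda, K., Rätsch, G. and Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Notation

Fix an $\eta$-stable $\tilde E$ and a subgaussian $X$. The symbol $\lesssim$ hides constants depending only on $k$ and, where relevant, on the order of a moment.

Put $u=w-m$, so that $\Sigma=\tilde Euu^T$ and $\operatorname{tr}\Sigma=1-|m|^2$. We work in an orthonormal basis in which $\Sigma$ is diagonal with decreasing entries $\lambda_i$. Then
$$
\lambda_i\le\min(\eta,1/i). \tag{2}
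$$
The linear map from $\omega$ to $u$ has norm at most $2$. Hence, for symmetric $A$ with $\|A\|\le1$,
$$
\widetilde{\rm Var}(u^TAu)\le16\eta. \tag{3}
$$
On the sphere, $4-|u|^2=|w+m|^2+2(1-|m|^2)$. Whenever the degrees permit, it follows that
$$
\tilde E[f^2|u|^2]\le4\tilde Ef^2. \tag{4}
$$

For an index set $I$, let $P_I$ be the coordinate projection and let $x_I=P_Ix$. Schatten norms are written $\|\cdot\|_{S_p}$. For a polynomial $f$ in $u$, define
$$
\bar f=f-\tilde Ef,\qquad
[f]_p=(\tilde Ef^p)^{1/p}\quad(p=2,4),\qquad
M[f]=\tilde E[\bar f\,uu^T].
$$

## B A Central Limit Theorem for Stable Pseudo-expectations

We prove Proposition 2 by splitting the coordinates into blocks and applying Lindeberg's replacement method. The main task is to show that the contribution of one block to $\langle u,X\rangle$ is nearly uncorrelated with functions of the earlier blocks. This must hold even though the blocks of $X$ may depend on one another arbitrarily.

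### B.1 Moment bounds

**Lemma 4** (Subgaussian comparison; Talagrand, 2014, Chapter 2). *For every seminorm $N$ on $\mathbb R^d$ and every $p\ge1$, we have $(\mathbb EN(X)^p)^{1/p}\le C\sqrt p\,\mathbb EN(G)$.*

The first part of the next result is a version of the theorem of Diakonikolas et al. (2025).

**Proposition 3.** *Let $j\le8k$, and let $Z_1,\dots,Z_j$ be bounded multiples of subgaussian vectors, with arbitrary dependence. Then $\tilde E\prod_{i}\langle u,Z_i\rangle$ has $L^p$ norm $\lesssim1$ for every finite $p$. The same holds if pairs of factors are replaced by factors of the form $|u_I|^2$. Moreover, with $\tau_J=\sum_{i\in J}\lambda_i$,*
$$
\mathbb E\,\tilde E\langle u,X_J\rangle^6\lesssim\tau_J^3+\eta. \tag{5}
$$

*Proof.* The function $x\mapsto\tilde E\langle u,x\rangle^{2l}$ is nonnegative, even and homogeneous, and its Hessian is positive semidefinite. Its $2l$th root is therefore a seminorm. By (4), its Gaussian expectation is
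$$
(2l-1)!!\,\tilde E|u|^{2l}\le(2l-1)!!\,4^l.
$$
Lemma 4 proves the first claim for even powers of one linear form. Odd powers follow by Cauchy–Schwarz, and products follow by polarization. For the second claim, write each factor $|u_I|^2$ as $\mathbb E_G\langle u,G_I\rangle^2$ with a fresh $G$, and apply Jensen's inequality.

Put $y=|u_J|^2$, so that $\tilde Ey=\tau_J$. Lemma 4 bounds the left side of (5) by $C\tilde Ey^3$. By (3) and (4),
$$
\tilde Ey^3=\tau_J^3+\tilde E[(y-\tau_J)^2(y+2\tau_J)]\le\tau_J^3+96\eta .\qquad\square
$$

**Proposition 4.** *Let $f$ have degree at most $k$, and let $P$ be a coordinate projection with $\|P\Sigma P\|\le\lambda$. Then*
$$
|P\tilde E[uf]|\le\sqrt\lambda\,[f]_2,\qquad
\|M[f]\|_{S_1}\le4\sqrt\eta\,[\bar f]_2,\qquad
\|PM[f]P\|_{S_2}\lesssim\eta^{1/6}\sqrt\lambda\,[\bar f]_4 .
$$

*Proof.* The first bound is Cauchy–Schwarz. The second follows from $\operatorname{tr}(AM[f])=\widetilde{\rm Cov}(f,u^TAu)$, inequality (3), and duality.

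For the third, two applications of Cauchy–Schwarz give
$$
\left(\tilde E[\bar f\langle a,u\rangle^2]\right)^4
\le\left(\tilde E\langle a,u\rangle^2\right)^3\tilde E[\bar f^4\langle a,u\rangle^2].
$$
Sum over an orthonormal eigenbasis of $PM[f]P$ in the range of $P$. By (4), we obtain $\|PM[f]P\|_{S_4}^4\le4\lambda^3[\bar f]_4^4$. The claim now follows from $\|\cdot\|_{S_2}\le\|\cdot\|_{S_1}^{1/3}\|\cdot\|_{S_4}^{2/3}$ and $[\bar f]_2\le[\bar f]_4$. $\square$

### B.2 Decoupling by adding noise

A function that carries little information about $X$ cannot align well with $X$. The next bound makes this precise. It combines the argument of Russo and Zou (2016) with the Gaussian linearization used by Hsu et al. (2012).

**Proposition 5.** *Suppose that $X$ and $Y$ have mutual information at most $\mathcal I$, and that $0\preceq B(Y)\preceq\mathrm{Id}$. Then*
$$
\mathbb E\,X^TB(Y)X\le2\mathcal I+2+\mathbb E\operatorname{tr}B(Y).
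$$

*Proof.* Since $\langle a,X\rangle\le|a|^2/4+\langle a/|a|,X\rangle^2$, we have $\mathbb Ee^{\langle a,X\rangle}\le2e^{|a|^2/4}$. For a fixed matrix $0\preceq B\preceq\mathrm{Id}$, this gives
$$
\mathbb Ee^{X^TBX/2}=\mathbb Ee^{\langle B^{1/2}G,X\rangle}
\le2\det(\mathrm{Id}-B/2)^{-1/2}\le2e^{\operatorname{tr}B/2}.
$$
Apply the Donsker–Varadhan inequality to $\frac12(X^TB(Y)X-\operatorname{tr}B(Y))$, comparing the joint law of $(X,Y)$ with the product of its marginals. $\square$

A polynomial map with a small Jacobian can be estimated from a very noisy copy of its argument, and such a copy carries little information. Related uses of smoothing and subsampling appear in Latała (2006), Aden-Ali (2025), and Katz and Trevisan (2000).

**Proposition 6.** *Let $V:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $k$ that depends only on coordinates with index at most $r_1$. Let $r_0\le r_1$, and let $P$ project onto the indices greater than $r_0$. Put $U(x)=\mathbb E_GV(x+G)$ and $Z=X+G$. For every $\sigma\ge1$,*
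$$
\mathbb E|\langle X,U(X)\rangle|
\le\left(3+r_0+\frac{r_1}{\sigma^2}\right)^{1/2}
\left(\mathbb E|V(Z)|^2+\sigma^{2k}\,\mathbb E\|\nabla V(Z)P\|_{S_2}^2\right)^{1/2}.
$$

*Proof.* For a positive diagonal matrix $\Gamma$, let $U^\Gamma=\exp(-\frac12\sum_i\Gamma_{ii}\partial_i^2)U$. This operator inverts Gaussian averaging on polynomials, so $U^{\rm Id}=V$. Taylor's formula gives
$$
U^\Gamma(x+\Gamma^{1/2}G)=\sum_\alpha\frac{\partial^\alpha U(x)}{\alpha!}\,\Gamma^{\alpha/2}\mathrm{He}_\alpha(G),
$$
where $\mathrm{He}_\alpha$ are the Hermite polynomials and $\Gamma^\alpha=\prod_i\Gamma_{ii}^{\alpha_i}$. This random vector has mean $U(x)$ and second moment
$$
\sum_\alpha\Gamma^\alpha\frac{|\partial^\alpha U(x)|^2}{\alpha!}. \tag{6}
$$

Take $\Gamma_{ii}=1$ for $i\le r_0$ and $\Gamma_{ii}=\sigma^2$ otherwise. The terms of (6) supported on the first $r_0$ indices sum to at most $\mathbb E|V(x+G)|^2$. The other terms sum to at most
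$$
\sigma^{2k}\sum_{i>r_0}\sum_\alpha\alpha_i\frac{|\partial^\alpha U(x)|^2}{\alpha!}
=\sigma^{2k}\sum_{i>r_0}\mathbb E|\partial_iV(x+G)|^2 .
$$

Let $Y$ consist of the coordinates of $X+\Gamma^{1/2}G$ with index at most $r_1$. Since $\mathbb EX_i^2\le1$, the Gaussian channel bound shows that its mutual information with $X$ is at most $\frac12(r_0+r_1/\sigma^2)$. By Jensen's inequality and Cauchy–Schwarz,
$$
\mathbb E|\langle X,U(X)\rangle|
\le\mathbb E|\langle X,U^\Gamma(Y)\rangle|
\le\left(\mathbb EX^TB(Y)X\right)^{1/2}\left(\mathbb E|U^\Gamma(Y)|^2\right)^{1/2},
$$
where $B(Y)$ projects onto the span of $U^\Gamma(Y)$. Proposition 5 completes the proof. $\square$

### B.3 Bounding the correlation between blocks

**Proposition 7.** *Let $r\ge\eta^{-1/2}$, $I=\{1,\dots,r\}$ and $J\subseteq\{r+1,\dots,d\}$. For $0\le l<k$ and $i\in\{1,2\}$,*
$$
\mathbb E\left|\widetilde{\rm Cov}\left(\langle u,X_I\rangle^l,\langle u,X_J\rangle^i\right)\right|
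\lesssim\eta^{1/(24k)} .
$$

*Proof.* We may assume $l\ge1$. Put
$$
\delta=\eta^{1/(12k)},\qquad r_0=\lfloor\delta r\rfloor,\qquad r_1=\lfloor r/\delta\rfloor,\qquad \sigma=1/\delta .
$$
Then $\delta r\ge1$ and $3+r_0+r_1/\sigma^2\le5\delta r$. Let $J_1$ contain the indices in $J$ that are at most $r_1$, and let $J_2=J\setminus J_1$. Let $P$ project onto the indices greater than $r_0$. By (2), the eigenvalues of $\Sigma$ are at most $1/(\delta r)$ on the range of $P$, at most $1/r$ on $J$, and at most $\delta/r$ on $J_2$.

The expression $H_l(t,v)=v^{l/2}\mathrm{He}_l(t/\sqrt v)$ is a polynomial in $t$ and $v$. For $z\in\mathbb R^d$, define
$$
q=H_l(\langle u,z_I\rangle,|u_I|^2),\qquad
q'=lH_{l-1}(\langle u,z_I\rangle,|u_I|^2).
$$
Then $\nabla_zq=q'u_I$. At $z=Z=X+G$, we have $\mathbb E_Gq=\langle u,X_I\rangle^l$. Proposition 3 bounds the moments of all the quantities $[\,\cdot\,]_2$ and $[\,\cdot\,]_4$ that arise below.

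Set $\ell_1=1$ and $\ell_2=\langle u,z_{J_1}\rangle$, and define
$$
V_j(z)=\tilde E[u_J\,\bar q\,\ell_j]\quad(j=1,2),\qquad
W(z)=P_{J_2}M[q]P_{J_2}.
$$
The covariance for $i=1$ is $\langle X,\mathbb E_GV_1(Z)\rangle$. Since $G_I$ and $G_{J_1}$ are independent, the covariance for $i=2$ is
$$
\left\langle X,\mathbb E_G(P_{J_1}+2P_{J_2})V_2(Z)\right\rangle+\mathbb E_G\,X^TW(Z)X .
$$

*The terms involving $V_j$.* Each $V_j$ has degree at most $k$ and depends only on coordinates with index at most $r_1$. Proposition 4 gives $\mathbb E|V_j(Z)|^2\lesssim1/r$.

Because $P_J\Sigma P_I=0$, the Jacobian of $V_j$ with respect to $z_I$ is
$$
P_JM[q'\ell_j]P_I-\tilde E[u_J\ell_j]\,\tilde E[u_Iq']^T .
$$
The Jacobian with respect to $z_{J_1}$ is zero for $j=1$, and is $P_JM[q]P_{J_1}$ for $j=2$.

Multiply these matrices on the right by $P$. The terms involving $M$ become submatrices of $PM[\,\cdot\,]P$. By Proposition 4, their expected squared $S_2$ norms are $\lesssim\eta^{1/3}/(\delta r)$. For the rank-one term, the same proposition gives the bound $r^{-1}(\delta r)^{-1}$. Since $r^{-1}\le\eta^{1/3}$,
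$$
\mathbb E\|\nabla V_j(Z)P\|_{S_2}^2\lesssim\frac{\eta^{1/3}}{\delta r}.
$$
Apply Proposition 6 to $V_1$ and to $(P_{J_1}+2P_{J_2})V_2$. Each of the two terms has expected absolute value
$$
\lesssim\sqrt\delta+\delta^{-k}\eta^{1/6}\lesssim\sqrt\delta .
$$

*The term involving $W$.* The symmetric matrix $W=W(Z)$ depends only on $Z_I$, whose mutual information with $X$ is at most $r/2$. By Proposition 4, $\mathbb E\|W\|_{S_1}\lesssim\sqrt\eta\le\delta$.

Let $\Pi$ project onto the eigenvectors of $W$ whose eigenvalues exceed $\delta/r$ in absolute value. Then $\operatorname{tr}\Pi\le(r/\delta)\|W\|_{S_1}$. Write $|W|=(W^2)^{1/2}$. Applying Proposition 5 to $(r/\delta)|W|(\mathrm{Id}-\Pi)$ and to $\Pi$ gives
$$
\mathbb E|X^TW(\mathrm{Id}-\Pi)X|\le\frac\delta r(r+2)+\mathbb E\|W\|_{S_1}\lesssim\delta,
\qquad
\mathbb E|\Pi X|^2\lesssim r .
$$
The vector $\Pi X$ is supported on $J_2$. Hence, by Cauchy–Schwarz,
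$$
|X^T\Pi WX|
=\left|\tilde E\left[\langle u,\Pi X\rangle\,\bar q\,\langle u,X_{J_2}\rangle\right]\right|
\le\sqrt{\delta/r}\;|\Pi X|\;[\bar q\langle u,X_{J_2}\rangle]_2 .
$$
The expectation of the right side is $\lesssim\sqrt\delta$. All terms are therefore $\lesssim\sqrt\delta=\eta^{1/(24k)}$. $\square$

### B.4 Replacing the blocks by Gaussians

*Proof of Proposition 2.* Put $\theta=\eta^{1/(72k)}$. Divide $\{1,\dots,d\}$ into consecutive blocks $J_1,\dots,J_B$, ending each block as soon as its eigenvalues sum to at least $\theta$. The last block may have a smaller sum. By (2), every block has sum at most $2\theta$, and $B\le2/\theta$. If $B\ge2$, the first block contains at least $\theta/\eta\ge\eta^{-1/2}$ indices.

Write
$$
\Delta_b=\langle u,X_{J_b}\rangle,\qquad
S_b=\sum_{a\le b}\Delta_a,\qquad
v_b=\tilde E\Delta_b^2=\sum_{i\in J_b}\lambda_iX_i^2 .
$$
With $\xi\sim N(0,1)$, define
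$$
\chi_b(t)=\mathbb E_\xi\,\psi_0\Big(\langle m,X\rangle+t+\xi\big(\textstyle\sum_{a>b}v_a\big)^{1/2}\Big).
$$
This is a polynomial in $t$ of degree at most $k$. Its coefficients depend on $X$ and have moments of every fixed order $\lesssim1$. The two endpoints are
$$
\tilde E\chi_B(S_B)=\tilde E\psi_0(\langle w,X\rangle),\qquad
\chi_0(0)=\mathbb E_g\psi_0(\langle g,X\rangle).
$$
Since $\chi_{b-1}(t)=\mathbb E_\xi\chi_b(t+\xi\sqrt{v_b})$, Taylor's formula gives
$$
\tilde E\chi_b(S_b)-\tilde E\chi_{b-1}(S_{b-1})
=\sum_{i=1}^k\frac1{i!}\tilde E\left[\chi_b^{(i)}(S_{b-1})\left(\Delta_b^i-v_b^{i/2}\mathbb E\xi^i\right)\right]. \tag{7}
$$

Consider first $i=1,2$. Because $\tilde E\Delta_b=0$ and $\tilde E\Delta_b^2=v_b$, these terms are sums of products $aT$. Here $a$ is a constant multiple of a coefficient of $\chi_b$, and $T=\widetilde{\rm Cov}(S_{b-1}^l,\Delta_b^i)$ with $l<k$. For $b=1$ we have $T=0$. For $b\ge2$, Propositions 3 and 7 give
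$$
\mathbb E|aT|\le(\mathbb E|T|)^{1/2}(\mathbb Ea^2|T|)^{1/2}\lesssim\eta^{1/(48k)}.
$$

For $i\ge3$, Cauchy–Schwarz gives
$$
\left|\tilde E[\chi_b^{(i)}(S_{b-1})\Delta_b^i]\right|
\le[\chi_b^{(i)}(S_{b-1})\Delta_b^{i-3}]_2\,(\tilde E\Delta_b^6)^{1/2}.
$$
By Proposition 3, the expectation of this is $\lesssim\theta^{3/2}+\sqrt\eta$. Minkowski's inequality bounds every fixed $L^p$ norm of $v_b$ by a constant times $\theta$. The terms containing $v_b^{i/2}$ therefore contribute $\lesssim\theta^{3/2}$.

Since $\theta^{3/2}=\eta^{1/(48k)}$, the expected absolute value of (7) is $\lesssim\eta^{1/(48k)}$. Summing over the at most $2/\theta$ blocks gives the bound $C_k\eta^{1/(144k)}$. $\square$
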